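\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\gh}{\widehat g}
\newcommand{\Roff}{\mathcal R_n^{\mathrm{off}}}
\newcommand{\ageo}{a^{\mathrm{geo}}}
\newcommand{\aaux}{a^{\mathrm{aux}}}
\DeclareMathOperator{\softmax}{softmax}

\title{Fast Rates for Misspecified Transformers:\\ The Exact Role of the Number of Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

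\begin{document}
\maketitle

\begin{abstract}
We determine when plain empirical risk minimization (ERM) gives fast rates for a misspecified Transformer. The learner minimizes the training loss over weighted sums of $H$ heads and is compared, with leading constant one, to the best single head. A head may be an attention head, a deep Transformer, or a member of any bounded class. We first show that geometrically decaying head weights force ERM to satisfy an offset inequality, without convexity of the class, realizability, or a Bernstein condition. For every $H\ge2$ this leads to the rate $n^{-2H/(2H+1)}$, and logarithmically many heads give $\widetilde{\mathcal O}(1/n)$. We then prove that no set of head weights, fixed or learned, does better. For squared loss and $M$ candidate heads, the optimal rate of ERM is $h(\log M/n)^{2h/(2h+1)}$ with $h=\min\{H,\lceil\log(n/\log M)\rceil\}$, up to absolute constants. Finally, we show that the same exponent is optimal for convex combinations of softmax attention heads. There, equal weights give only $n^{-1/2}$ and freely learned weights only $n^{-2/3}$.
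\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} are trained by minimizing an empirical loss over a nonconvex class that rarely contains the true predictor. A basic question is whether this procedure can have estimation error of order $1/n$, where $n$ is the sample size. The desired guarantee has the form
\begin{equation}\label{eq:goal}
\E R(\gh)\le \inf_{f\in\cF}R(f)+\widetilde{\mathcal O}\Big(\frac{\text{complexity of }\cF}{n}\Big),
\end{equation}
where $R$ is the population risk. It matters that the approximation error is not inflated. A bound that multiplies it by a constant larger than one does not even show that the risk approaches that of the best model.

Local Rademacher complexities give \eqref{eq:goal} for ERM under a Bernstein condition \citep{bbm}. \citet{li} aim to remove this condition for single-head, multi-head and multi-layer Transformers by means of the offset Rademacher complexity \citep{lrs}. There is a classical obstacle to this aim. Over a nonconvex class, two distant predictors can be almost tied, and ERM then loses order $n^{-1/2}$ by choosing the wrong one \citep{lbw}. The convex hull removes such ties but is too large for fast rates \citep{lm}. The known remedies change the learning rule, by adding a second stage, a penalty, or an average of fitted models.

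We keep the learning rule and ask whether the architecture can supply the missing curvature. A multi-head model lies between a class and its convex hull, so it is the natural candidate. The answer depends on how the heads are scaled (Table~\ref{tab:rates}). Our contributions are the following.

\begin{itemize}
\item If head $h$ has weight proportional to $\eta^{h-1}$, every empirical risk minimizer satisfies an offset inequality. With $\lceil\log n\rceil$ heads, plain ERM satisfies \eqref{eq:goal} under arbitrary misspecification. This covers squared, logistic and next-token losses, as well as deep low-rank Transformers with heavy-tailed inputs. For nonparametric classes with entropy exponent below two, it gives the minimax rate with no logarithmic loss.
\item We find the best worst-case rate of least squares over \emph{all} sets of head weights, up to absolute constants and for every $H\ge2$ (Theorem~\ref{thm:law}). The exponent is $2H/(2H+1)$. With unlimited heads, the price of using ERM in place of an optimal aggregation procedure is exactly one logarithmic factor.
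\item We show that softmax attention can reproduce, after rescaling, any finite aggregation problem. The lower bounds on the exponents therefore hold for a full class of bounded-weight attention heads (Theorem~\ref{thm:att}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case excess risk of least squares over the best single softmax head, up to logarithmic factors. In the first three rows $H\ge2$ is fixed.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Head weights & Rate\\
\midrule
Equal to $1/H$ & $n^{-1/2}$\\
Learned freely in the simplex & $n^{-2/3}$\\
Tapered (optimal for $H$ heads) & $n^{-2H/(2H+1)}$\\
Tapered, $H=\lceil\log n\rceil$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Norm-based and rank-based bounds for Transformers are due to \citet{edelman}, \citet{trauger}, \citet{truong} and \citet{sakai}. They control the generalization gap at rate $n^{-1/2}$. \citet{ysl} bound the VC dimension of hard-attention Transformers nearly tightly, and \citet{cao} bound excess risk relative to the true next-token distribution. Our starting point is \citet{li}, who build on \citet{duan} and state \eqref{eq:goal} for ERM over $\cF$ itself. Their proof uses pointwise nonnegativity of the conditional excess loss, which is valid relative to the Bayes predictor, and it carries a factor three on the approximation error. Theorem~\ref{thm:att}(i) shows that the statement with constant one fails in general. We use their architectures but none of their theorems.

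The closest results come from aggregation theory. Competing with the best of $M$ predictors costs order $\log M/n$ \citep{tsybakov}. Selection rules are polynomially worse \citep{jrt}, and so is ERM over the convex hull \citep{lm}. Optimal procedures include progressive mixtures \citep{catoni}, the two-stage star algorithm \citep{audibert}, ERM after data-dependent preselection \citep{lm,gl}, and $Q$-aggregation \citep{lr}. \citet{lrs} derived fast rates for the star algorithm from a deterministic offset inequality. \citet{vijaykumar} extended this to exp-concave losses, and \citet{krv} isolated the inequality as a general condition. Our passage from an offset inequality to a risk bound follows these works.

To our knowledge, two things are new. Unpenalized ERM over a data-independent class of nearly unchanged entropy satisfies such an inequality, and the resulting rates are optimal among all weight sets. Geometric head weights also appear in \citet{fokoue}, where their purpose is variance reduction.

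\section{Preliminaries}

This section fixes the architecture and the statistical setting. Throughout, $n\ge3$ and logarithms are natural. We assume that minimizers exist and that suprema are measurable, as they are for compact, continuously parameterized classes.

\subsection{Self-Attention and Weighted Heads}

An input $X\in\R^{T\times d}$ has tokens $x_1,\dots,x_T$ as rows. We follow the model of \citet{li}.

\paragraph{Single-Head Attention.}
Let $\sigma$ be a Lipschitz activation with $\sigma(0)=0$, and put
\[
\Phi(X;W)=\sigma\big(\softmax(XW_{QK}X^\top)XW_v\big)W_c .
\]
The prediction is the inner product of a readout $w$ with the last row of $\Phi(X;W)$.

\paragraph{Multi-Layer Architecture.}
Let $\Pi$ project each row onto the Euclidean unit ball. A depth-$L$ Transformer applies
\begin{equation}\label{eq:deep}
X^{(l+1)}=\Pi\big(\sigma\big(\Pi(\Phi(X^{(l)};W^{(l)}))\big)\big),\qquad X^{(1)}=X,
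\end{equation}
and then reads out the last row of $X^{(L+1)}$.

\paragraph{Weighted Heads.}
Let $\cF$ be a base class, whose members we call heads. For a nonempty compact weight set $\cA\subset\R^H$, chosen before seeing the data, define
\[
\cF_\cA=\Big\{\sum_{h=1}^H a_hf_h:\ a\in\cA,\ f_1,\dots,f_H\in\cF\Big\}.
\]
Suppose $\cF$ is the single-head class with $\|W_c\|\le B_c$, and $\cA=\{a\}$ with $a\ge0$. Then $\cF_\cA$ is the ordinary multi-head layer under the constraints $\|W_{h,c}\|\le a_hB_c$. A common norm bound for all heads corresponds to equal weights. If $\cF$ consists of deep Transformers, then $\cF_\cA$ has $H$ parallel branches that are trained jointly.

\begin{definition}[Tapered Weights]
For $H\ge2$ and $0<\eta<1$, let $Z_H=\sum_{h=1}^H\eta^{h-1}$ and
\[
\ageo=Z_H^{-1}(1,\eta,\dots,\eta^{H-1}),\qquad
\aaux=(1-\eta^H,\eta^H,0,\dots,0),\qquad
\cA_\eta=\{\ageo,\aaux\}.
\]
\end{definition}

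\subsection{Excess Risk and Complexity Measures}

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d.\ with law $P$, and $P_n$ is their empirical measure. Write $\ell_g(X,Y)=\ell(Y,g(X))$, $R(g)=P\ell_g$ and $R_n(g)=P_n\ell_g$. The excess risk $\cE(g)$ is $R(g)$ minus the Bayes risk. We study
\[
\gh\in\arg\min_{g\in\cF_\cA}R_n(g),\qquad
\Delta_n(\cA,\cF,P)=\E\,\cE(\gh)-\inf_{f\in\cF}\cE(f).
\]
Both our upper and our lower bounds hold for every choice among tied minimizers.

For a function class $\cG$, let $N_\infty(\epsilon,\cG)$ be its covering number in the maximum norm on the sample, with centers in $\cG$. Its offset Rademacher complexity \citep{lrs} is
\[
\Roff(\cG,\beta)=\E\sup_{V\in\cG}\frac1n\sum_{i=1}^n\big(\tau_iV(X_i,Y_i)-\beta V(X_i,Y_i)^2\big),
\]
where the $\tau_i$ are independent uniform signs.

\section{Excess Risk of Tapered Transformers}\label{sec:upper}

We first bound the excess risk by an offset Rademacher complexity, and then by covering numbers.

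\subsection{Regression and Classification}

\begin{assumption}[Bounded Heads and Regular Loss]\label{as:loss}
Every $f\in\cF$ takes values in $[-1,1]$. For every $y$, the function $\ell(y,\cdot)$ is twice differentiable on $[-1,1]$, with $|\ell'|\le\kappa$ and $0<\mu\le\ell''\le\nu$.
\end{assumption}

The squared loss with bounded labels and the logistic loss both qualify. Nothing is assumed about the shape of $\cF$ or the position of the Bayes predictor. Put $\eta_0=\mu/(6\nu)$.

\begin{theorem}[Offset Bound]\label{thm:offset}
Suppose Assumption~\ref{as:loss} holds. Let $H\ge2$, $0<\eta\le\eta_0$, $\cA=\cA_\eta$ and $\beta=\mu\eta/(12\kappa^2)$. Then for every $f\in\cF$,
\[
\E\,\cE(\gh)\le\cE(f)+2\,\Roff(\cG_f,\beta/4)+3\nu\eta^{2H},
\]
where $\cG_f=\{U+\beta U^2/2:\ U=\ell_g-\ell_f,\ g\in\cF_\cA\}$. For $\cA=\{\ageo\}$, the same bound holds with $\eta^{2H-1}$ in place of $\eta^{2H}$.
\end{theorem}

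The reason is that geometric weights are self-similar. Move each head of $\gh$ down by one slot, discard the last head, and put $f$ in the first slot. The result belongs to the class and is very close to $(1-\eta)f+\eta\gh$. Since $\gh$ fits the data at least as well as this mixture, curvature of the loss makes it beat $f$ by a margin proportional to their squared distance, up to a small remainder.

\begin{corollary}[Covering Bound]\label{cor:cover}
Suppose Assumption~\ref{as:loss} holds and $K\ge1+\E\log N_\infty(1/n,\cF)$. There is a constant $C=C(\kappa,\mu,\nu)$ with the following properties.
\begin{enumerate}
\item[(i)] If $H\ge2$, $K\le n$ and $\eta=\eta_0(K/n)^{1/(2H+1)}$, then
\[
\Delta_n(\cA_\eta,\cF,P)\le CH\,(K/n)^{2H/(2H+1)}.
\]
\item[(ii)] If $H=\lceil\log n\rceil$ and $\eta=\eta_0$, then $\Delta_n(\{\ageo\},\cF,P)\le CK\log n/n$.
\end{enumerate}
\end{corollary}

\begin{remark}
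Part (ii) needs no knowledge of $K$ or $P$. For squared loss it prescribes only that each head be scaled by one sixth of the previous one. The comparison is with the base class $\cF$, not with the enlarged class $\cF_\cA$.
\end{remark}

\subsection{Next-Token Prediction}

Now let each head be a conditional distribution $f(\cdot\mid X)$ on a finite vocabulary, with $\ell_f(X,Y)=-\log f(Y\mid X)$. Then $\cF_\cA$ is a mixture of softmaxes \citep{mos} with fixed mixing weights, and $\gh$ is its maximum likelihood estimator.

\begin{theorem}[Misspecified Maximum Likelihood]\label{thm:log}
Suppose that $f(y\mid X)\ge e^{-\Gamma}$ for all $f,y,X$, where $\Gamma\ge1$. Let $K\ge1+\E\log N_\infty(1/n,\{\ell_f:f\in\cF\})$. With $\eta=1/2$ and $H=\lceil\log_2(2ne^\Gamma)\rceil$,
\[
\Delta_n(\{\ageo\},\cF,P)\le \frac{C\,\Gamma(\Gamma+\log n)K}{n}
\]
for an absolute constant $C$.
\end{theorem}

For $V$ tokens and logits in $[-B,B]$, one can take $\Gamma=1+2B+\log V$. No factor exponential in $B$ appears.

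\section{Parameter-Dependent Excess Risk Bounds}\label{sec:param}

We now insert explicit covering numbers. In this section Assumption~\ref{as:loss} holds, $H=\lceil\log n\rceil$, $\eta=\eta_0$ and $\cA=\{\ageo\}$.

\subsection{Rank-Based Bounds with Unbounded Inputs}

\begin{assumption}[Ranks and Input Tails]\label{as:rank}
The class $\cF$ consists of the Transformers \eqref{eq:deep} with $\|w\|_2\le1$ whose matrices have both dimensions at most $d$, rank at most $r\ge1$, and spectral norm at most $B\ge2$. The activation is $B$-Lipschitz. For some $\alpha\in(0,1]$, the quantity $b(X)=\max\{1,\max_t\|x_t\|_2\}$ satisfies $\E\, b(X)^\alpha\le m$.
\end{assumption}

\begin{theorem}[Multi-Layer Rank-Based Bound]\label{thm:rank}
Under Assumption~\ref{as:rank}, with $C=C(\kappa,\mu,\nu)$,
\[
\E\,\cE(\gh)\le\inf_{f\in\cF}\cE(f)+\frac{C\,Lrd\,\big(L\log B+\alpha^{-1}\log(nm)\big)\log n}{n}.
\]
\end{theorem}

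The sequence length enters only through $\log m$. Bounded, sub-Gaussian and polynomially tailed inputs all give the same power of $n$.

\subsection{Entropy-Based Bounds}

\begin{theorem}[Nonparametric Bound]\label{thm:nonpar}
Suppose that $\log N_\infty(\epsilon,\cF)\le A\epsilon^{-p}$ for every sample and every $\epsilon>0$, where $0<p<2$. Then, with $C=C(\kappa,\mu,\nu,p)$,
\[
\E\,\cE(\gh)\le\inf_{f\in\cF}\cE(f)+C\,(A/n)^{2/(2+p)}.
\]
\end{theorem}

For squared loss this is the minimax rate under the entropy condition. For general nonconvex misspecified classes it was previously attained by multi-stage aggregation \citep{rst,lrs}.

\section{Excess Risk Lower Bounds}\label{sec:lower}

In this section the loss is $(y-g)^2$ and $|Y|\le1$.

\subsection{The Optimal Rate for Every Number of Heads}

Let $\rho_n(\cA,M)$ be the supremum of $\Delta_n(\cA,\cF,P)$ over all $P$ and all classes $\cF$ of at most $M$ functions with values in $[-1,1]$.

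\begin{theorem}[Optimal Rate of Multi-Head ERM]\label{thm:law}
There are absolute constants $c,C>0$ with the following property. Let $H\ge2$, $M\ge(\log n)^2$ and $n\ge C\log M$, and put $h=\min\{H,\lceil\log(n/\log M)\rceil\}$. Then
\[
c\,h\Big(\frac{\log M}{n}\Big)^{\frac{2h}{2h+1}}
\ \le\ \inf_{\cA\subset\R^H}\rho_n(\cA,M)\ \le\
C\,h\Big(\frac{\log M}{n}\Big)^{\frac{2h}{2h+1}} .
\]
The upper bound is attained by tapered weights on $h$ heads.
\end{theorem}

The infimum runs over all nonempty compact sets. They may depend on $n$ and $M$, and may contain negative or unnormalized weights. Convex hulls, unions of segments and sparse linear combinations with bounded coefficients are all included. With unlimited heads the optimal rate is
\[
\frac{\log M}{n}\,\log\frac{n}{\log M}.
\]
So no such least squares estimator reaches the aggregation rate $\log M/n$.

The lower bound rests on a conflict. If some weight vector splits into $J$ sizable groups, then either some weight vector splits into $J+1$ groups that are not much smaller, or we can trap ERM in a near tie. Avoiding all near ties therefore requires more and more groups. But $J$ groups can fit $J\log M$ bits of noise.

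\subsection{Softmax Attention}

The worst case above is over finite classes. The exponents persist for a natural continuous class. Let $T=d$, let the tokens satisfy $\|x_t\|_1\le1$, and let $\cF^{\mathrm{att}}$ consist of all heads
\[
f_{W,v}(X)=\sum_{t=1}^d\frac{\exp(x_d^\top Wx_t)}{\sum_{t'}\exp(x_d^\top Wx_{t'})}\,v^\top x_t,
\qquad W\in[-1,1]^{d\times d},\quad v\in[-1,1]^d .
\]
This is single-head attention with scalar values and identity activation. Let $S_H$ be the probability simplex in $\R^H$.

\begin{theorem}[Lower Bounds for Attention]\label{thm:att}
Fix $H\ge1$ and $d\ge2H+1$. There are $c>0$ and $n_0$, depending only on $H$ and $d$, such that for $n\ge n_0$ the quantity $\sup_P\Delta_n(\cA,\cF^{\mathrm{att}},P)$ is at least
\begin{enumerate}
\item[(i)] $c\,n^{-1/2}$ if $\cA=\{(1/H,\dots,1/H)\}$;
\item[(ii)] $c\,n^{-2/3}$ if $\cA=S_H$;
\item[(iii)] $c\,n^{-2H/(2H+1)}$ for every nonempty compact $\cA\subset S_H$.
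\end{enumerate}
\end{theorem}

\begin{remark}
For $H\ge2$ all three exponents are sharp. Indeed, $\cF^{\mathrm{att}}$ is Lipschitz in its parameters, so $K=\mathcal O_d(\log n)$. Up to logarithms, (i) is matched by uniform convergence, (ii) by Remark~\ref{rem:simplex}, and (iii) by Corollary~\ref{cor:cover}. The class in (i) satisfies the boundedness assumptions of \citet{li}, so their Corollaries 4.5 and 4.8 require an additional hypothesis.
\end{remark}

\section{Conclusion}

Plain ERM can attain fast rates for misspecified Transformers without a Bernstein condition, provided the model has extra heads on a geometric range of scales. The best exponent with $H\ge2$ heads is $2H/(2H+1)$. Logarithmically many heads come within one logarithmic factor of optimal aggregation, and this factor cannot be removed.

Two questions remain open. Our lower bounds concern linear combinations of heads, and we do not know whether a nonlinear combination can avoid the logarithm. Our upper bounds concern global minimizers, and it would be valuable to establish the offset inequality for the output of gradient-based training.

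\section*{Impact Statement}
This work is theoretical, and we foresee no direct societal risk from it.

\appendix

\section{Proofs in Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:offset}}

We prove a deterministic lemma and a probabilistic one. Write $\|u\|_n^2=P_nu^2$.

\begin{lemma}[Offset Inequality]\label{lem:det}
In the setting of Theorem~\ref{thm:offset}, every sample and every $f\in\cF$ satisfy
\[
R_n(\gh)-R_n(f)+\frac{\mu\eta}{12}\|\gh-f\|_n^2\le3\nu\eta^{2H}.
\]
For $\cA=\{\ageo\}$, the right side is replaced by $3\nu\eta^{2H-1}$.
\end{lemma}

\begin{proof}
Put $D=R_n(f)-R_n(\gh)$ and $s=\|\gh-f\|_n$. The weights sum to one, so $f\in\cF_\cA$ and $D\ge0$. Define the linear functional
\[
\Lambda(u)=-\frac1n\sum_i\ell'(Y_i,f(X_i))\,u(X_i).
\]
For $g$ with values in $[-1,1]$, Taylor's theorem gives
\[
\tfrac\mu2\|g-f\|_n^2\le R_n(g)-R_n(f)+\Lambda(g-f)\le\tfrac\nu2\|g-f\|_n^2 .
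\]
The left inequality gives $\frac\mu2s^2\le\Lambda(\gh-f)$. The right inequality and the optimality of $\gh$ show that, for $t>0$,
\begin{equation}\label{eq:test}
f+t(g-f)\in\cF_\cA\quad\Longrightarrow\quad
\Lambda(g-f)\le\frac Dt+\frac{\nu t}2\|g-f\|_n^2 .
\end{equation}

We split off the last active head and write $\gh=(1-\pi)g'+\pi f'$.
\begin{itemize}
\item If $\gh$ has weights $\ageo$ and heads $f_1,\dots,f_H$, take $f'=f_H$, $\pi=\ageo_H$ and $g'=Z_{H-1}^{-1}\sum_{h<H}\eta^{h-1}f_h$.
\item If $\gh$ has weights $\aaux$, take $f'=f_2$, $\pi=\eta^H$ and $g'=f_1$.
\end{itemize}
In both cases $\pi\le\eta^{H-1}\le1/6$.

Let $t=1-1/Z_H=\eta Z_{H-1}/Z_H$, which lies in $[\eta/2,\eta]$. Then $f+t(g'-f)$ has weights $\ageo$. Its heads are $(f,f_1,\dots,f_{H-1})$ in the first case and $(f,f_1,\dots,f_1)$ in the second. Also $(1-\pi)\|g'-f\|_n\le s+2\pi$, so $(1-\pi)\|g'-f\|_n^2\le3s^2+11\pi^2$. By \eqref{eq:test},
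\begin{equation}\label{eq:body}
(1-\pi)\Lambda(g'-f)\le\frac{2D}\eta+\frac{3\nu\eta}2s^2+\frac{11}2\nu\eta^{2H-1}.
\end{equation}
Next, $f+\eta^H(f'-f)$ has weights $\aaux$, so \eqref{eq:test} gives
\begin{equation}\label{eq:tail}
\pi\Lambda(f'-f)\le\frac D\eta+2\nu\eta^{2H-1}.
\end{equation}
The left sides of \eqref{eq:body} and \eqref{eq:tail} add up to $\Lambda(\gh-f)$. Since $3\nu\eta/2\le\mu/4$, we obtain
\[
\tfrac\mu4s^2\le 3D/\eta+8\nu\eta^{2H-1}.
\]
Multiplying by $\eta/3$ proves the first claim.

If $\cA=\{\ageo\}$, use $f+\pi(f'-f)\in\cF_\cA$ in the last step. This gives \eqref{eq:tail} with right side $D+2\nu\eta^{2H-2}$, and the second claim follows in the same way.
\end{proof}

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\beta>0$, and let $\mathcal U$ be a class of functions with $\beta|U|\le1/2$. Put $\cG=\{U+\beta U^2/2:U\in\mathcal U\}$. If a data-dependent $\widehat U\in\mathcal U$ always satisfies $P_n\widehat U+\beta P_n\widehat U^2\le\xi$ for a constant $\xi$, then for every $\epsilon>0$,
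\[
\E P\widehat U\le2\Roff(\cG,\beta/4)+\xi
\le\frac{4\,\E\log N_\infty(\epsilon,\mathcal U)}{\beta n}+4\epsilon+\xi .
\]
\end{lemma}

\begin{proof}
Let $V=U+\beta U^2/2$, so that $V^2\le2U^2$. Then
\begin{align*}
PU-P_nU-\beta P_nU^2&=(P-P_n)V-\tfrac\beta2(P+P_n)U^2\\
&\le(P-P_n)V-\tfrac\beta4(P+P_n)V^2 .
\end{align*}
Take the supremum and the expectation. By Jensen's inequality, we may replace $P$ by the empirical measure of an independent sample. Exchanging the $i$th points of the two samples changes the sign of the $i$th linear term and preserves the quadratic terms. So we may insert random signs and split the supremum into two terms, each with expectation $\Roff(\cG,\beta/4)$. This proves the first inequality.

For the second, the map $U\mapsto\tau V-\beta V^2/4$ is $2$-Lipschitz on $\beta|U|\le1/2$. Passing to an $\epsilon$-cover therefore costs $2\epsilon$. For fixed numbers $V_i$, the bound $\cosh x\le e^{x^2/2}$ gives
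\[
\E_\tau\exp\Big(\tfrac\beta2\sum_i\big(\tau_iV_i-\tfrac\beta4V_i^2\big)\Big)\le1 .
\]
Hence the expected maximum of $N$ such sums is at most $2\log N/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:offset}]
Let $\mathcal U=\{\ell_g-\ell_f:g\in\cF_\cA\}$. Then $|\ell_g-\ell_f|\le\kappa|g-f|\le2\kappa$. Also $\mu\le\kappa$, because $\ell'$ increases by at least $2\mu$ on $[-1,1]$. Thus $\beta|U|\le1/2$ on $\mathcal U$. For $\widehat U=\ell_{\gh}-\ell_f$ we have $\beta P_n\widehat U^2\le\frac{\mu\eta}{12}\|\gh-f\|_n^2$. Now combine Lemmas~\ref{lem:det} and~\ref{lem:sym}.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:cover} and Theorem \ref{thm:log}}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
The weights are convex, so covering each head separately gives
\[
N_\infty(\kappa/n,\mathcal U)\le2N_\infty(1/n,\cF)^H.
\]
Lemmas~\ref{lem:det} and~\ref{lem:sym} then give $\Delta_n\le C\big(HK/(\eta n)+\eta^{2H}\big)$ for $\cA_\eta$. Substituting $\eta$ proves (i). For (ii), the last term is replaced by $\eta_0^{2H-1}\le6^{-H}\le1/n$.
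\end{proof}

\begin{remark}\label{rem:simplex}
If $\cA=S_H$ and $H\ge2$, then \eqref{eq:test} applies to every head of $\gh$ and every $t\in(0,1/2]$. Averaging over the heads gives $D\ge\mu ts^2/2-2\nu t^2$. Apply Lemma~\ref{lem:sym} with $\beta=\mu t/(2\kappa^2)$, covering the weights as well as the heads, and optimize over $t$. For fixed $H$ this gives $\Delta_n=\mathcal O\big(((K+\log n)/n)^{2/3}\big)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Write $a=\ageo$, so that $a_1\ge1/2$ and $a_H\le2^{1-H}$. Fix $f\in\cF$, let $\gh$ have heads $f_1,\dots,f_H$, and let $g^+$ have heads $(f,f_1,\dots,f_{H-1})$. Then
\[
g^+=a_1f+\tfrac12\gh-\tfrac12a_Hf_H\ \ge\ \frac{f+\gh}2-2^{-H}\ \ge\ \Big(1-\frac1{2n}\Big)\frac{f+\gh}2 .
\]
Hence $R_n(\gh)\le R_n(g^+)\le R_n((f+\gh)/2)+1/n$. With $\widehat U=\log(f/\gh)\in[-\Gamma,\Gamma]$, this reads
\[
P_n\big[\widehat U+2\log\cosh(\widehat U/2)\big]\le2/n .
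\]
Integrating $\tanh x\ge x/(1+x)$ gives $2\log\cosh(u/2)\ge u^2/(6\Gamma)$ for $|u|\le\Gamma$. So Lemma~\ref{lem:sym} applies with $\beta=1/(6\Gamma)$ and $\xi=2/n$. Changing each log-probability by at most $1/n$ changes the logarithm of the mixture by at most $1/n$. The expected entropy at scale $1/n$ is therefore at most $HK$, and the result follows.
\end{proof}

\section{Proofs in Section \ref{sec:param}}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We use the standard inequality $\|\softmax(z)-\softmax(z')\|_1\le2\|z-z'\|_\infty$ \citep{edelman}. Consider two inputs to a layer, with row norms at most $b\ge1$ and rows differing by at most $\epsilon$. Let two admissible parameter sets differ by at most $\epsilon$ in spectral norm. Then the scores differ by at most $3b^2B\epsilon$, and the attention averages by at most $7b^3B\epsilon$. The output rows of \eqref{eq:deep} differ by at most $9b^3B^5\epsilon$.

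After the first layer we may take $b=1$. By induction, perturbing all parameters by $\epsilon$ changes the prediction at $X$ by at most $2b(X)^3(9B^5)^L\epsilon$.

An admissible matrix is a product of two factors of inner dimension $r$ and spectral norm at most $\sqrt B$. Volumetric nets for the factors give an $\epsilon$-net with at most $(6B/\epsilon)^{2dr}$ admissible matrices, for $\epsilon\le1$. Covering the $3L$ matrices and the readout gives
\[
\log N_\infty(1/n,\cF)\le CLrd\big(L\log B+\log n+\log\max_ib(X_i)\big).
\]
By Jensen's inequality, $\E\log\max_ib(X_i)\le\alpha^{-1}\log(nm)$. Apply Corollary~\ref{cor:cover}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonpar}]
Cover head $h$ at scale $\epsilon_h=2^{-h}\eta^{1-h}\epsilon$. Then $\sum_h\ageo_h\epsilon_h\le\epsilon$, and
\[
\log N_\infty(\epsilon,\cF_\cA)\le A(2/\epsilon)^p\sum_{h\ge1}(2\eta)^{p(h-1)}\le CA\epsilon^{-p}.
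\]
The same bound, with a larger $C$, holds for $\cG_f$.

For $V\in\cG_f$, let $V^\circ$ be its nearest point in a minimal $\epsilon$-cover. Then $V^2\ge(V^\circ)^2/2-\epsilon^2$ on the sample. The finite maximum bound from Lemma~\ref{lem:sym} gives
\[
\Roff(\cG_f,\beta/4)\le\frac{CA\epsilon^{-p}}n+C\epsilon^2+\E\sup_V\frac1n\sum_i\tau_i(V-V^\circ)(X_i,Y_i).
\]
The differences $V-V^\circ$ have norm at most $\epsilon$, and their entropy is at most $CAu^{-p}$ at scales $u\le2\epsilon$. By Dudley's inequality \citep[Theorem 8.1.3]{vershynin}, the last term is at most
\[
Cn^{-1/2}\int_0^{2\epsilon}\sqrt{Au^{-p}}\,du\le C\sqrt{A/n}\,\epsilon^{1-p/2}.
\]
Take $\epsilon=(A/n)^{1/(2+p)}$, so that $\Roff(\cG_f,\beta/4)\le C(A/n)^{2/(2+p)}$.

It remains to handle the remainder in Theorem~\ref{thm:offset}, which is $3\nu\eta_0^{2H-1}\le Cn^{-3}$. It is absorbed when $A\ge1/n$. If $A<1/n$, take $u=(2A)^{1/p}$, so that $N_\infty(u,\cF)=1$ on every sample. All heads, and hence their convex combinations, are then within $2u$ of each other. So $\Delta_n\le2\kappa(2A)^{1/p}$, and it suffices to treat two subcases. If $A\le n^{-2p/(2-p)}$, this bound is at most $C(A/n)^{2/(2+p)}$. If $A>n^{-2p/(2-p)}$, the proof of Lemma~\ref{lem:det} applies with $\|f'-f\|_n\le2u$ in place of $2$, which multiplies the remainder by $u^2$. The remainder is then at most $CA^{2/p}n^{-3}\le C(A/n)^{2/(2+p)}$.
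\end{proof}

\section{Proofs in Section \ref{sec:lower}}

An \emph{instance} consists of a distribution with finite support and a finite class with a distinguished member $f_0$. Its \emph{value} is
\[
\E\inf\{R(\gh)-R(f_0):\ \gh\text{ minimizes }R_n\text{ over }\cF_\cA\}.
\]
The value is a lower bound on $\Delta_n$ under any rule for breaking ties.

\begin{definition}
For $w\in(0,1]$, the set $\cA$ is \emph{$(J,w)$-divisible} if there are $a\in\cA$ and a partition of $\{1,\dots,H\}$ into $J$ groups whose weight sums $\delta_1,\dots,\delta_J$ all satisfy $|\delta_j|\ge w$.
\end{definition}

No subset of $\R^H$ is $(H+1,w)$-divisible.

\subsection{The Hard Instances}

Suppose that $\cA$ is $(J,w)$-divisible with sums $\delta_j$. Let $k\ge1$ be an integer with $N=Jk\le n$, and let $\omega,s,\gamma\ge0$. The class consists of $f_0$ and of functions $f_{j,\zeta}$ for $j\le J$ and $\zeta\in\{\pm1\}^k$. The instance is as follows.
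\begin{center}
\begin{tabular}{lcccc}
\toprule
Point & Mass & Label & $f_0$ & $f_{j,\zeta}$\\
\midrule
key $j'\le J$ & $1/(4J)$ & $\omega$ & $\omega$ & $\mathbf 1\{j=j'\}\,\omega/\delta_j$\\
noise $(j',i)$, $j'\le J$, $i\le k$ & $1/(4N)$ & uniform $\pm1$ & $0$ & $\mathbf 1\{j=j'\}\,\gamma\zeta_i/\delta_j$\\
bias & $1/4$ & $0$ & $s$ & $0$\\
idle & $1/4$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

For a noise point $z$, let $n_z$ be its count in the sample and $S_z$ the sum of its labels. Let $\widehat p_1$ be the empirical mass of all noise points, and $\widehat p_2$ that of the bias point. We use the convention $0/0=0$.

\begin{lemma}\label{lem:event}
With probability at least $1/50$,
\[
\sum_z|S_z|\ge\frac{\sqrt{nN}}{11},\qquad
\sum_z\frac{S_z^2}{n_z}\le200N,\qquad
\sum_zS_z^2\le50n,\qquad
\max_{i=1,2}\Big|\widehat p_i-\frac14\Big|\le\frac{10}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
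Put $v=\E S_z^2=n/(4N)\ge1/4$. Then $\E S_z^4\le v+3v^2\le7v^2$, so H\"older's inequality gives $\E|S_z|\ge\sqrt{v/7}$. Also $\E(\sum_z|S_z|)^2\le N^2v$. By the Paley--Zygmund inequality, the first event has probability at least $1/28$. By Markov's inequality, the second and third each fail with probability at most $1/200$. By Chebyshev's inequality, the last fails with probability at most $3/800$. Finally, $1/28-1/100-3/800>1/50$.
\end{proof}

Let $\widetilde R_n=R_n-\widehat p_1$, which has the same minimizers as $R_n$. The noise points contribute
\[
\frac1n\sum_z\big(n_zg(z)^2-2S_zg(z)\big)
\]
to $\widetilde R_n(g)$, and all other points contribute nonnegative amounts.

Define $g^\sharp\in\cF_\cA$ from the divisible weight vector by giving every head in group $j$ the function $f_{j,\zeta}$, where $\zeta_i$ is the sign of $S_{(j,i)}$ (either sign if it is zero). This predictor fits the key, bias and idle points exactly. On the event of Lemma~\ref{lem:event},
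\begin{equation}\label{eq:sharp}
\widetilde R_n(g^\sharp)\le\widehat p_1\gamma^2-\tfrac2{11}\gamma\sqrt{N/n}.
\end{equation}
Below, $c_1>0$ is a sufficiently small absolute constant.

\begin{lemma}[Many Groups Overfit]\label{lem:overfit}
If $\cA$ is $(J,w)$-divisible and $w^2\ge Jk/n$, then some instance with at most $J2^k+1$ functions bounded by $1$ has value at least $c_1Jk/n$.
\end{lemma}

\begin{proof}
Take $\omega=s=0$ and $\gamma=\sqrt{N/n}/11\le w$. Then $f_0=0$ is the regression function, and
\[
R(g)-R(f_0)=\frac1{4N}\sum_zg(z)^2\ge0.
\]
On the event of Lemma~\ref{lem:event}, \eqref{eq:sharp} gives $\widetilde R_n(\gh)\le-N/(121n)$. Hence $\sum_zS_z\gh(z)\ge N/242$. By the Cauchy--Schwarz inequality, $\sum_z\gh(z)^2\ge N^2/(242^2\cdot50n)$ on that event.
\end{proof}

\begin{lemma}[A Missing Group Creates a Near Tie]\label{lem:tie}
Let $0<\theta\le1$, $0<\lambda\le10^{-7}$ and $\theta^2w^2\lambda^3\ge J^2k/n$. Suppose that $\cA$ is $(J,w)$-divisible but not $(J+1,\lambda w)$-divisible. Then some instance of the above form, with at most $J2^k+1$ functions bounded by $\theta$, has value at least $c_1Jk/(\lambda n)$.
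\end{lemma}

\begin{proof}
Take
\[
\omega=\theta w,\qquad \gamma=\frac{\sqrt{N/n}}{1000\lambda},\qquad s^2=(1-400\lambda)\gamma^2 .
\]
The hypothesis gives $N\le n$, $n^{-1/2}\le\lambda$ and
\begin{equation}\label{eq:keys}
J\gamma^2/\omega^2\le10^{-6}\lambda .
\end{equation}
In particular $s\le\gamma\le\omega$, so all functions are bounded by $\theta$.

Fix a representation of each $g\in\cF_\cA$. Let $I_0$ be the set of heads that use $f_0$, and let $I_j$ be the set of heads that use some $f_{j,\zeta}$. Let $b_j$ be the total weight of $I_j$. Put
\[
t=1-b_0,\qquad r_j=b_j/\delta_j,\qquad x_j=|r_j-t|\qquad(1\le j\le J).
\]
The residual at key $j$ is $\omega(r_j-t)$. Therefore
\begin{equation}\label{eq:E}
E(g):=4\big(R(g)-R(f_0)\big)=\frac{\omega^2}J\sum_jx_j^2+\frac1N\sum_zg(z)^2+s^2\big((1-t)^2-1\big).
\end{equation}
Call $g$ \emph{near} if $|t|\le2\lambda$, and \emph{far} otherwise. By \eqref{eq:E}, a near $g$ has $E(g)\ge-4\lambda\gamma^2$.

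\medskip\noindent\emph{Step 1: every far $g$ has $E(g)\ge250\lambda\gamma^2$.}
Suppose not. Then \eqref{eq:E} gives
\[
\omega^2x_j^2/J\le250\lambda\gamma^2+2|t|\gamma^2\le127|t|\gamma^2 .
\]
By \eqref{eq:keys}, $x_j\le|t|/2$. So $|r_j|>\lambda$ and $|b_j|>\lambda w$ for all $j\ge1$. Since $\cA$ is not $(J+1,\lambda w)$-divisible, we must have $|b_0|<\lambda w$. In particular $t\ge1-\lambda$.

Fix a noise point $z=(j,i)$. Split $I_j$ into $I^+$ and $I^-$ according to the sign $\zeta_i$, and call their weights $b^+$ and $b^-$. If both had absolute value at least $2\lambda w$, then $I^+\cup I_0$, $I^-$ and the other $J-1$ groups would show that $\cA$ is $(J+1,\lambda w)$-divisible. So one of them is smaller than $2\lambda w$ in absolute value, and
\[
|g(z)|=\frac\gamma{|\delta_j|}\,|b^+-b^-|\ge\gamma(|r_j|-4\lambda)\ge\gamma(1-5\lambda-x_j).
\]
It follows that $g(z)^2\ge\gamma^2(1-10\lambda-2x_j)$. Moreover, by \eqref{eq:keys},
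\[
\omega^2x_j^2-2\gamma^2x_j\ge-\gamma^4/\omega^2\ge-\lambda\gamma^2 .
\]
Substituting in \eqref{eq:E} gives $E(g)\ge(1-11\lambda)\gamma^2-s^2=389\lambda\gamma^2$, a contradiction.

\medskip\noindent\emph{Step 2: on the event of Lemma~\ref{lem:event}, every minimizer is far.}
Since $\sqrt{N/n}=1000\lambda\gamma$ and $n^{-1/2}\le\lambda$, \eqref{eq:sharp} gives
\[
\widetilde R_n(g^\sharp)\le\gamma^2\big(\tfrac14+10\lambda-181\lambda\big)=\gamma^2\big(\tfrac14-171\lambda\big).
\]
Now let $g$ be near. Its bias point contributes
\[
\widehat p_2s^2(1-t)^2\ge\widehat p_2\gamma^2(1-404\lambda)\ge\gamma^2\big(\tfrac14-111\lambda\big).
\]
Its noise points contribute at least
\[
-\frac1n\sum_z\frac{S_z^2}{n_z}\ge-\frac{200N}n=-2\cdot10^8\lambda^2\gamma^2\ge-20\lambda\gamma^2 .
\]
So $\widetilde R_n(g)\ge\gamma^2(\frac14-131\lambda)>\widetilde R_n(g^\sharp)$, and $g$ is not a minimizer.

\medskip
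By the two steps, the value is at least
\[
\frac14\Big(\frac{250}{50}-4\Big)\lambda\gamma^2=\frac{N}{4\cdot10^6\,\lambda n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\begin{proof}
For the upper bound, apply Corollary~\ref{cor:cover}(i) with $h$ heads and $K=1+\log M$. The remaining heads get weight zero.

For the lower bound, fix $\cA$ and write $\rho=\rho_n(\cA,M)$. Put
\[
k=\lfloor\tfrac12\log_2M\rfloor,\qquad u=\frac kn,\qquad
h_0=\Big\lfloor\frac{\log(1/u)}{60}\Big\rfloor,\qquad q=\min\{H,h_0\}.
\]
If $C$ is large enough, then $k\asymp\log M$ and $1\le h_0\le\log(n/\log M)$. Also $h_0\le\sqrt M/60$, so $J2^k+1\le M$ for all $J\le q$.

Consider first the class containing only the constant $1$, with $Y=1$. It shows that either $\rho\ge1/4$ or $\cA$ is $(1,1/2)$-divisible. The claimed rate is bounded by an absolute constant, so we may assume the second alternative.

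Define
\[
\alpha=10u^{1/(2q+1)},\qquad \lambda_J=\frac{\alpha J}q,\qquad w_1=\frac12,\qquad w_{J+1}=\lambda_Jw_J\qquad(1\le J\le q).
\]
Since $2q+1\le\log(1/u)/20$, we have $\lambda_J\le\alpha\le10e^{-20}\le10^{-7}$. Since $q!\ge(q/e)^q$, we have $w_{q+1}\ge\frac12(\alpha/e)^q$. Thus, for $J\le q$,
\begin{equation}\label{eq:chain}
w_J^2\lambda_J^3=w_{J+1}^2\lambda_J\ge\frac{\alpha^{2q+1}}{4qe^{2q}}=\frac{10^{2q+1}u}{4qe^{2q}}\ge q^2u .
\end{equation}
So Lemma~\ref{lem:tie}, with $\theta=1$, is available at each stage $J=1,\dots,q$. By induction, one of two cases occurs.
\begin{itemize}
\item At some stage, $\cA$ is $(J,w_J)$-divisible but not $(J+1,w_{J+1})$-divisible. Then
\[
\rho\ge\frac{c_1Ju}{\lambda_J}=\frac{c_1}{10}\,q\,u^{2q/(2q+1)} .
\]
\item The set $\cA$ is $(J,w_J)$-divisible for all $J\le q+1$. Then $H>q$. By \eqref{eq:chain}, Lemma~\ref{lem:overfit} applies with $J=q$ and gives $\rho\ge c_1qu$.
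\end{itemize}

If $H\le h_0$, only the first case is possible. Then $q=H=h$, and the bound follows.

If $H>h_0$, both cases give $\rho\ge c\,u\log(1/u)$. Here $h\ge h_0$, so $u^{-1/(2h+1)}\le e^{60}$. The claimed rate is then at most a constant multiple of $u\log(1/u)$, and the bound follows again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:att}}

We show that two extra inputs force every trained attention head into a prescribed finite set.

\begin{lemma}[Attention Reproduces Finite Classes]\label{lem:embed}
For each $d\ge3$ there are $\theta\in(0,1]$ and $c_d>0$ with the following property. Let $\cA\subset S_H$. Consider an instance with at most $d$ functions bounded by $\theta$, and with an idle point of mass $1/4$ at which the label and all functions vanish. If its value is $\Delta$, then some distribution $P'$ satisfies
\[
\Delta_n(\cA,\cF^{\mathrm{att}},P')\ge\Delta-32e^{-c_dn}.
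\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d$. List the functions as $\varphi_1,\dots,\varphi_d$, with repetitions if needed.

\medskip\noindent\emph{Step 1: the original points.}
The vectors $v^{(i)}=2e_i-\mathbf 1$ are linearly independent, because $d\ge3$. For each non-idle point $z$, choose $x(z)$ with $\langle v^{(i)},x(z)\rangle=\varphi_i(z)$ for all $i$. Then $\|x(z)\|_1\le C\theta\le1$ for small $\theta$. Replace $z$ by the sequence of $d$ copies of $x(z)$, keeping its mass and labels. On this sequence, $f_{W,v}$ equals $\langle v,x(z)\rangle$.

\medskip\noindent\emph{Step 2: two inputs that single out the $v^{(i)}$.}
Let $X^a$ have tokens $e_1,\dots,e_d$, and let $X^b$ consist of $d$ copies of $\mathbf 1/d$. Then $f_{W,v}(X^b)=\bar v$, the mean of the entries of $v$. The function
\[
\Psi(v)=\max_Wf_{W,v}(X^a)
\]
is a maximum of linear functions, so it is convex. At a vertex $v\in\{\pm1\}^d$, the best score vector is $v$ itself. Hence
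\[
\Psi(v)=\psi(\bar v),\qquad \psi(y)=\frac{e^2(1+y)-(1-y)}{e^2(1+y)+(1-y)} .
\]
The function $\psi$ is increasing and strictly concave on $[-1,1]$.

Put $y_1=2/d-1$ and $r=\psi'(y_1)$. The vertices with mean $y_1$ are exactly the $v^{(i)}$. By strict concavity and finiteness, there is $c>0$ such that for all $r'$ in a neighborhood of $r$, the function
\[
G(v)=\psi(y_1)-\Psi(v)+r'(\bar v-y_1)
\]
vanishes at the $v^{(i)}$ and is at least $c$ at every other vertex.

For $v\in[-1,1]^d$, let $\xi\in\{\pm1\}^d$ have independent entries and mean $v$. Put $\operatorname{dist}(v)=\min_i\|v-v^{(i)}\|_\infty$. We claim that
\[
\Pr\big(\xi\notin\{v^{(1)},\dots,v^{(d)}\}\big)\ge2^{-d-1}\operatorname{dist}(v).
\]
A most likely value of $\xi$ has probability at least $2^{-d}$. If it is none of the $v^{(i)}$, the claim follows from $\operatorname{dist}(v)\le2$. If it is $v^{(i)}$, then flipping its $j$th entry gives a vertex outside the set. That vertex has probability at least $2^{-d}|v_j-v^{(i)}_j|$, and we maximize over $j$. This proves the claim.

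Since $G$ is concave, Jensen's inequality now gives
\begin{equation}\label{eq:growth}
G(v)\ge\E G(\xi)\ge c\,2^{-d-1}\operatorname{dist}(v).
\end{equation}

\medskip\noindent\emph{Step 3: every minimizer uses only the $v^{(i)}$.}
Replace the idle point by $X^a$ and $X^b$, each of mass $1/8$. Give them the labels $\psi(y_1)+\tau$ and $y_1-r\tau$, where $\tau>0$ is small enough that both lie in $[-1,1]$. This defines $P'$. Couple the two samples by sending each idle observation to $X^a$ or $X^b$ with a fair coin.

Let $p_a,p_b$ be the empirical masses of the two new points. By Hoeffding's inequality, outside an event of probability $4e^{-c_dn}$, both exceed $1/16$ and $r'=rp_b/p_a$ lies in the neighborhood above. Assume this holds.

Take $g=\sum_ha_hf_{W_h,v_h}$ with $a\in\cA$, and put $D=\sum_ha_h\operatorname{dist}(v_h)$. Form $g^\circ$ by replacing each $v_h$ with a nearest $v^{(i)}$, and $W_h$ with a matrix attaining $\Psi(v^{(i)})$. Then $g^\circ(X^a)=\psi(y_1)$ and $g^\circ(X^b)=y_1$.

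Write $u_a$ and $u_b$ for the values of $g-g^\circ$ at these two points. Their contribution to $R_n(g)-R_n(g^\circ)$ is
\[
p_au_a^2+p_bu_b^2+2p_a\tau(-u_a+r'u_b).
\]
Since $a\in S_H$, we have $-u_a+r'u_b\ge\sum_ha_hG(v_h)$. By \eqref{eq:growth}, the contribution is at least $p_au_a^2+p_bu_b^2+c'D$ for some $c'>0$. At every other point $|g-g^\circ|\le C\theta D$, so those points contribute at least $-4C\theta D$.

Choose $\theta$ with $4C\theta<c'$. Then every minimizer $g$ has $D=u_a=u_b=0$, and it agrees with $g^\circ$ on the support of $P'$.

All predictors of the form $g^\circ$ have the same loss at $X^a$ and $X^b$. Elsewhere they reproduce the weighted class of the original instance. So $g$ corresponds to a minimizer for that instance, with the same excess risk over the head that represents $f_0$. On the exceptional event, the two excess risks differ by at most $8$. This proves the lemma.
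\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:att}]
Take $\theta$ from Lemma~\ref{lem:embed}. It suffices to give instances of the form required there, with the stated values.

(i) Use the idle point and one point $z$ of mass $3/4$. Let $f_0(z)=0$ and $f_1(z)=\theta$. The label at $z$ is $\pm1$ with mean $\theta/(2H)-n^{-1/2}$. The available predictions at $z$ are $0,\theta/H,\dots,\theta$. Each nonzero one has excess risk at least $\frac34\cdot\frac\theta H\cdot\frac2{\sqrt n}$ over $f_0$. By the central limit theorem, the empirical label mean at $z$ exceeds $\theta/(2H)$ with probability bounded away from zero. On that event every minimizer is nonzero.

(ii) The simplex is $(H,1/H)$-divisible and is never divisible into $H+1$ groups. Apply Lemma~\ref{lem:tie} with $J=H$, $k=1$ and $\lambda=(H^4/(\theta^2n))^{1/3}$.

(iii) Put $\lambda=(H^2/(\theta^2n))^{1/(2H+1)}$. The set $\cA$ is $(1,1)$-divisible and is not $(H+1,\lambda^H)$-divisible. So for some $J\le H$ it is $(J,\lambda^{J-1})$-divisible but not $(J+1,\lambda^J)$-divisible. Since $\theta^2\lambda^{2J+1}\ge H^2/n$, Lemma~\ref{lem:tie} applies with $k=1$.

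In (ii) and (iii) we have $\lambda\le10^{-7}$ for large $n$. The instance has at most $2H+1\le d$ functions, and its value is at least $c_1/(\lambda n)$. This is the claimed rate in each case.
\end{proof}

\end{document}
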